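# EMPIRICAL ESTIMATES IN STOCHASTIC OPTIMIZATION VIA COMMON ANCESTORS

Claude

*Autonomous unpublished manuscript*

Suppose that the random element of a stochastic program consists of $s$ nodes of a Bayesian network. The kernels are only measurable, and the marginal tails are bounded by a Pareto tail of index $\alpha>1$. We ask how accurately $N$ independent observations determine the optimal values of all Lipschitz programs simultaneously, that is, the distribution in the Wasserstein metric. The answer is governed by the largest number $D$ of components that share an ancestor with one component. If all nodes are observed, or if $D\ne3$, the minimax rate is $N^{-\min\{1/2,\,1/D,\,1-1/\alpha\}}$ up to logarithmic factors. If the dependence graph is connected, $s>D\ge5$ and $\alpha>D/(D-1)$, it is exactly $(\log N/N)^{1/D}$. For $D\ge5$ and $\alpha>D/(D-2)$ this rate is attained without knowledge of the graph and with a constant $O(s^3)$. Thus a connected graph can remove the curse of dimensionality without continuity or density assumptions. No claim of computational efficiency is made.

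*Keywords:* stochastic programming, empirical estimates, Wasserstein metric, Bayesian networks, heavy tails, minimax rate

*Classification:* 90C15, 62G05, 62H22

## 1. INTRODUCTION

Let $\xi=(\xi_1,\dots,\xi_s)$ be a random vector with distribution $F$ and finite first moments. Let $X$ be a nonempty compact subset of a Euclidean space and $g_0$ a continuous function on $X\times\mathbb R^s$. We consider the problem:

Find
$$\varphi(F)=\inf\{\mathrm E_Fg_0(x,\xi)\mid x\in X\}.\tag{1.1}$$

The problem is *admissible* if every $g_0(x,\cdot)$ is 1-Lipschitz for the $\mathcal L_1$ norm. The distribution $F$ is known only through $N$ independent observations, whose empirical distribution is $F^N$.

Kaňková [10] sought convergence rates for such problems that depend on the marginal tails and not on $s$. Her starting point was the bound
$$|\varphi(F)-\varphi(F')|\le\sum_{i=1}^s\int|F_i(z)-F_i'(z)|\,dz\tag{1.2}$$
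in terms of the marginal distribution functions. This bound holds when both distributions have independent components. It fails in general: take $g_0=|z_1-z_2|$ and the vectors $(U,U)$ and $(U,1-U)$, with $U$ uniform on $[0,1]$.

The rate in [10, Theorem 3.2] fails for $s\ge3$ as well. Let $F$ be uniform on $[0,1]^s$. By the Hahn–Mazurkiewicz theorem, a continuous curve $x\mapsto g_0(x,\cdot)$, $x\in[0,1]$, fills the compact convex set of 1-Lipschitz functions on the cube with zero integral. Extend these functions to $\mathbb R^s$ by projection onto the cube. Then $\varphi(F)=0$, while $-\varphi(F^N)$ is the Wasserstein distance between $F$ and $F^N$, which is at least $cN^{-1/s}$ (see [5]).

The aim of [10] thus leads to a question. How much dependence can be allowed before every estimate suffers from the dimension? Bayesian networks are the usual way to describe partial independence, and we recall what is known about them.

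**Theorem 1.1.** (Bartl and Eckstein [4, Section 4]) Let $G$ be a directed acyclic graph on $s\ge3$ nodes which either has a single root, or has exactly the edges $k\to s$, $k<s$. Then the minimax Wasserstein rate for Bayesian networks on $[0,1]^s$ with graph $G$ is $N^{-1/s}$.

**Remarks.**

1. Other connected graphs are left open in [4]. The two cases above are taken there as evidence that a graph is useful only together with quantitative assumptions on the kernels.
2. Under Lipschitz assumptions on kernels or densities, rates governed by local dimensions are obtained in [3, 4, 13]. Estimation under absolute continuity with respect to the product of the marginals is studied in [9].

We determine the minimax exponent for every fully observed graph and every tail index $\alpha>1$, with no assumption on the kernels. Hidden nodes are covered too, unless $D=3$. Here $D$ is the largest number of components that share an ancestor with one component. Both cases of Theorem 1.1 have $D=s$. By contrast, the connected graph
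$$1\to2\leftarrow3\to4\leftarrow5\to6\leftarrow\cdots$$
has $D=5$, and its minimax rate is $(\log N/N)^{1/5}$ for every $s\ge6$ and $\alpha>5/4$. The logarithm cannot be removed.

The main step is Proposition 2.3. It shows that, after each component is rounded to $n$ values, the distribution is described to fixed accuracy by $O(n^D\log n)$ bits, although it has $n^s$ cell probabilities.

## 2. SOME DEFINITIONS AND AUXILIARY ASSERTIONS

Write $[n]=\{1,\dots,n\}$. Let $G$ be a directed acyclic graph on $[v]$, $v\ge s$. The nodes in $[s]$ are *observed* and the others are *hidden*. Each node counts as its own ancestor and descendant. Let $S_j$ be the set of observed descendants of $j$.

The *dependence graph* $\Gamma$ on $[s]$ joins two nodes if they have a common ancestor. Its closed neighbourhoods and their maximal size are
$$B(i)=\bigcup_{j:\,i\in S_j}S_j,\qquad D=D(G)=\max_{i\le s}|B(i)|.$$

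We use the following assumptions.

- **A.1** $F$ is the distribution of the first $s$ components of a vector in $\mathbb R^v$ with law $\prod_jK_j(dz_j\mid z_{\mathrm{pa}(j)})$. Here $\mathrm{pa}(j)$ is the set of parents of $j$, and the $K_j$ are arbitrary Borel probability kernels.
- **A.2** $P\{|\xi_i|\ge z\}\le z^{-\alpha}$ for $z\ge1$ and $i\le s$, where $\alpha>1$.
- **A.3** The data are $N\ge2$ independent copies of $\xi$.

A vector-valued node can be replaced by a fully connected group of scalar nodes, so scalar nodes are no restriction. Let $\mathcal F(G,\alpha)$ be the class defined by A.1 and A.2. Assumption A.3 is in force throughout. Put
$$W(F,F')=\sup_f|\mathrm E_Ff-\mathrm E_{F'}f|,\qquad \mathcal R_N(G,\alpha)=\inf_{\hat F}\sup_{F\in\mathcal F(G,\alpha)}\mathrm E\,W(F,\hat F),$$
where $f$ is 1-Lipschitz for the $\mathcal L_1$ norm and $\hat F$ ranges over all estimates.

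A Borel kernel can be realized as a function of its argument and an independent uniform variable. Successive substitution therefore turns A.1 into the *source form*
$$\xi_i=f_i(U_j:\ i\in S_j),\qquad U_1,\dots,U_v\text{ independent},\quad f_i\text{ measurable}.\tag{2.1}$$
This form is preserved by componentwise maps. It also passes to a subvector indexed by $K\subset[s]$, with the sets $S_j\cap K$ and $B(i)\cap K$.

For an array $p$ on a finite set we write $\|p\|_{\mathcal B}=\sum_{c\in\mathcal B}|p(c)|$.

### 2.1. Stability assertions

**Lemma 2.1.** The supremum of $|\varphi(F)-\varphi(F')|$ over admissible problems equals $W(F,F')$. If $x'$ is optimal for $F'$, its *optimality gap* $\mathrm E_Fg_0(x',\xi)-\varphi(F)$ is at most $2W(F,F')$.

*Proof.* The two expected objectives differ by at most $W(F,F')$ at every $x$. Problems with a one-point set $X$ give the equality. □

The next lemma is a form of the usual dyadic bound [5, 7]. Let $J=\lceil\log_2N\rceil$, and clip every component of $\xi$ to $[-2^J,2^J]$. This preserves (2.1) and A.2. A *mesh* is a number $h=2^l$ with $l$ an integer and $|l|\le J$. Let $\tau_h$ round each component towards zero to a multiple of $h$, and let $P_h$ be the law of the clipped and rounded vector. Let $\|\cdot\|'$ be the $\ell_1$ norm over the lattice points other than the origin.

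**Lemma 2.2.** Let A.2 hold. From estimates $\hat P_h$ of the arrays $P_h$, based on the rounded data, one can construct a distribution $\hat F$ such that
$$\mathrm E\,W(F,\hat F)\le C_\alpha sN^{-(1-1/\alpha)}+2s\sum_hh\,\mathrm E\|\hat P_h-P_h\|'.$$

*Proof.* Clipping moves $F$ by at most $sN^{1-\alpha}/(\alpha-1)$, and rounding at the finest mesh moves it by at most $s/N$. On the clipping cube we have $\tau_{2^{J+1}}=0$, so
$$f(\tau_{2^{-J}}z)=f(0)+\sum_h\big[f(\tau_hz)-f(\tau_{2h}z)\big].$$
For 1-Lipschitz $f$, the bracket is a function of $\tau_hz$, is bounded by $sh$, and vanishes when $\tau_hz=0$. Hence every distribution $Q$ on the finest lattice satisfies
$$W(P_{2^{-J}},Q)\le s\sum_hh\|P_h-Q_h\|'.$$
Take for $\hat F$ a minimizer $Q$ of $\sum_hh\|Q_h-\hat P_h\|'$ and apply the triangle inequality. □

### 2.2. Approximation of cell probabilities

In this subsection and the next, $Y=(Y_1,\dots,Y_s)$ has source form, $|B(i)|\le D$, and $Y_i\in\{0,1,\dots,n_i\}$ with $1\le n_i\le\bar n$. Its law is $p$. We are given numbers $\lambda_i$ and $\Lambda$ such that
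$$P\{Y_i\ne0\}\le\lambda_i,\qquad \lambda_i\prod_{k\in B(i)}n_k\le\Lambda\qquad(i\le s).\tag{2.2}$$

The following proof samples the sources, as in Wyner's soft covering argument [14]. The copies are indexed as in the representation of exchangeable arrays [2], and they are weighted as in multi-index Monte Carlo [8]. Exact representations with finite sources, whose sizes grow with the network, are given in [11].

**Proposition 2.3.** Let $A\ge1$ be an integer and $M=(64sA^3)^D2^A$. There is a finite set $\mathcal C$ of real arrays, depending only on $A,D,\Lambda$, the $n_i$ and the $B(i)$, such that
$$\log|\mathcal C|\le2sM\Lambda\log(1+sM\bar n^{D+1}),$$
and every $p$ as above admits $\tilde p\in\mathcal C$ with
$$\|\tilde p-p\|_{\mathcal B}\le\big(12\cdot2^{-A}p(\mathcal B)\big)^{1/2}\qquad\text{for every set }\mathcal B.$$

*Proof.* *Construction.* Discard the sources with $S_j=\emptyset$. Take independent copies $U_j^y$ of $U_j$, one for each $j$ and each $y\in\mathbb N^{S_j}$. For $y\in\mathbb N^s$ put
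$$Y_i(y)=f_i\big(U_j^{y_{S_j}}:\ i\in S_j\big).$$
Each vector $Y(y)$ has law $p$, and $Y_i(y)$ depends on $y$ only through $y_{B(i)}$.

Let $m_i=32sA^2n_i$, and let $u_i^a$ be the uniform probability vector on $[m_i2^a]$. Put $w_i^0=u_i^0$ and $w_i^a=u_i^a-u_i^{a-1}$ for $a\ge1$. Then
$$\|w_i^a\|_2^2=\frac1{m_i2^a},\qquad\sum_{a\ge0}w_i^a=0\quad\text{in }\ell_2,\tag{2.3}$$
and the entries of $w_i^a$ sum to zero for $a\ge1$. For multi-indices $a\in\mathbb N_0^s$ write $|a|=\sum a_i$, and define
$$w=\sum_{|a|\le A}\bigotimes_{i=1}^sw_i^{a_i},\qquad\tilde p(c)=\sum_yw(y)\mathbf 1\{Y(y)=c\}.$$

*The weights.* The entries of $w$ sum to one. Its marginal on a nonempty set $I\subset[s]$ is
$$w_I=\sum_{a\in\mathbb N_0^I,\ |a|\le A}\ \bigotimes_{i\in I}w_i^{a_i}=-\sum_{a\in\mathbb N_0^I,\ |a|>A}\ \bigotimes_{i\in I}w_i^{a_i},$$
where the second equality follows from (2.3). For $|a|>A$ we have $2^{-|a|/2}\le2^{-(A-1)/2}2^{-|a|/(2A)}$. Also $\sum_{b\ge0}2^{-b/(2A)}\le4A$. The triangle inequality gives
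$$\|w_I\|_2^2\le2^{1-A}\prod_{i\in I}\frac{16A^2}{m_i}=2^{1-A}\prod_{i\in I}\frac1{2sn_i}.\tag{2.4}$$

*The error.* Take the Hoeffding decomposition (see [6])
$$\mathbf 1\{Y=c\}=p(c)+\sum_{T\ne\emptyset}\psi_{T,c}(U_j:j\in T),$$
in which $\psi_{T,c}$ has mean zero in each of its arguments. Put $I(T)=\bigcup_{j\in T}S_j$. Then
$$\tilde p(c)-p(c)=\sum_{T\ne\emptyset}\ \sum_{y\in\mathbb N^{I(T)}}w_{I(T)}(y)\,\psi_{T,c}\big(U_j^{y_{S_j}}:j\in T\big).$$
Distinct pairs $(T,y)$ use distinct sets of the independent copies. The terms are therefore orthogonal, and
$$\mathrm E(\tilde p(c)-p(c))^2=\sum_{I\ne\emptyset}\|w_I\|_2^2\sum_{T:\,I(T)=I}\mathrm E\psi_{T,c}^2.\tag{2.5}$$

Let $Z=P\{Y=c\mid U_j:S_j\subset I\}$. The inner sum in (2.5) is at most $\mathrm EZ^2$. The components outside $I$ use none of the sources on which we have conditioned. Hence $Z\le P\{Y_{I^c}=c_{I^c}\}$, and
$$\mathrm EZ^2\le p(c)\,P\{Y_{I^c}=c_{I^c}\}.$$
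Summed over all $c$, the last probability gives $\prod_{i\in I}(n_i+1)\le\prod_{i\in I}2n_i$. With (2.4) we obtain
$$\mathrm E\sum_{p(c)>0}\frac{(\tilde p(c)-p(c))^2}{p(c)}\le2^{1-A}(1+1/s)^s<6\cdot2^{-A}.\tag{2.6}$$
Moreover, $\tilde p(c)=0$ almost surely when $p(c)=0$.

*Counting.* The array $\tilde p$ is determined by the $s$ tables $y_{B(i)}\mapsto Y_i(y)$, $y\in\operatorname{supp}w$. The number of positions in table $i$ is at most
$$(A+1)^D2^A\prod_{k\in B(i)}m_k\le M\prod_{k\in B(i)}n_k.$$
By (2.2), the expected total number of nonzero entries is at most $sM\Lambda$. Markov's inequality gives a realization with at most $2sM\Lambda$ nonzero entries for which the sum in (2.6) is at most $12\cdot2^{-A}$.

Let $\mathcal C$ consist of the arrays produced by all systems of tables with at most that many nonzero entries. Each such entry has at most $sM\bar n^{D+1}$ possible pairs of position and value, which bounds $|\mathcal C|$. The error bound follows from the Cauchy–Schwarz inequality. □

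### 2.3. Empirical estimates

We select from $\mathcal C$ by the minimum distance method of Yatracos [15].

**Lemma 2.4.** Let $\mathcal B$ be a subset of a finite set and $\mathcal C$ a nonempty finite set of real arrays. There is an estimate $\hat p$ such that, for every law $p$ and with $\pi=p(\mathcal B)$,
$$\mathrm E\|\hat p-p\|_{\mathcal B}\le\min\Big\{2\pi,\ C\min_{p'\in\mathcal C}\|p'-p\|_{\mathcal B}+C\sqrt{\pi\log(2|\mathcal C|)/N}\Big\}.$$

*Proof.* Let $p_N$ be the empirical law. Let $\mathcal A$ consist of the sets $\{c\in\mathcal B:p'(c)>p''(c)\}$ with $p',p''\in\mathcal C$. Put $\Delta=\max_{\mathcal A}|p_N-p|$ and $H=\log(2|\mathcal C|)$. Bernstein's inequality and a union bound give $\mathrm E\Delta\le C(\sqrt{\pi H/N}+H/N)$.

Choose $\check p\in\mathcal C$ minimizing $\max_{\mathcal A}|\check p-p_N|$. For every $p'\in\mathcal C$,
$$\|\check p-p'\|_{\mathcal B}\le2\max_{\mathcal A}|\check p-p'|\le4\|p'-p\|_{\mathcal B}+4\Delta.$$
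Let $\hat p$ be nearest to $\check p$ among the nonnegative arrays on $\mathcal B$ of total mass $p_N(\mathcal B)$. Then
$$\|\hat p-p\|_{\mathcal B}\le\min\{p_N(\mathcal B)+\pi,\ 2\|\check p-p\|_{\mathcal B}+|p_N(\mathcal B)-\pi|\}.$$
Take expectations. If $H/N\le\pi$, the term $H/N$ is absorbed by the square root. Otherwise $2\pi\le2\sqrt{\pi H/N}$. □

**Corollary 2.5.** Let (2.2) hold, with $s\le N$, $\bar n\le16N^2$ and $\Lambda\ge(2N)^{-2}$. Put $\eta=(s^{D+1}\Lambda\log N/N)^{1/4}$. For each $\mathcal B$ there is an estimate such that, with $\pi=p(\mathcal B)$,
$$\mathrm E\|\hat p-p\|_{\mathcal B}\le\min\Big\{2\pi,\ C_D\sqrt\pi\,\big(\eta\log^{2D}(e+1/\eta)+N^{-1/2}\big)\Big\}.$$
If $\Lambda=\bar n^D$, the estimate can be chosen without knowing the sets $B(i)$.

*Proof.* For $\eta\ge1$ the bound $2\pi$ suffices. Otherwise take $A=\lceil\log_2\eta^{-2}\rceil$ in Proposition 2.3. Then $\log(1+sM\bar n^{D+1})\le C_D\log N$, so $\log|\mathcal C|\le C_DA^{3D}\eta^2N$. Apply Lemma 2.4.

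For the last assertion, take the union of the sets $\mathcal C$ over the at most $s^{sD}$ systems of neighbourhoods. This adds at most $sD\log s\le D\eta^2N$ to the logarithm of the cardinality. □

### 2.4. A tool for lower bounds

A law of source form need not satisfy A.1, because a node receives information only through its parents. We pass the sources through tiny perturbations of the node values. This device is related to those in [4, Section 4] and [12].

**Lemma 2.6.** Let $\mathcal Y\subset(0,\infty)^s$ be a finite set with mutual $\mathcal L_1$ distances at least $h$, and let $q$ be a law on $\mathcal Y$. Let $\theta$ be uniform on a finite set. Let $p_\theta$ be laws on $\mathcal Y$ that satisfy A.2 and have source form with finite-valued sources. Suppose that, for some $\kappa,\delta>0$ and $t\ge4N\kappa/\delta$,

1. $\mathrm{KL}(p_\theta\|q)\le\kappa$ and $\|p_\theta-q\|_{\mathcal Y}\ge\delta$ for every $\theta$,
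2. $\log\mathrm E_\theta\exp\{t\langle x,p_\theta-q\rangle\}\le t\delta/4$ for every $x\in[-1,1]^{\mathcal Y}$.

Then there is an admissible problem, linear in $x$, in which every decision rule has worst-case expected optimality gap at least $h\delta/4$ over $\mathcal F(G,\alpha)$. In particular, $\mathcal R_N(G,\alpha)\ge h\delta/8$.

*Proof.* Take $X=[-1,1]^{\mathcal Y}$ and
$$g_0(x,z)=\sum_{c\in\mathcal Y}x_c\big[\tfrac h2q(c)-(\tfrac h2-\|z-c\|_1)_+\big].$$
The tents do not overlap, so the problem is admissible. Under $p_\theta$ its expected objective is $-\frac h2\langle x,p_\theta-q\rangle$, with minimum at most $-h\delta/2$.

First let the data come from $p_\theta$, and let $\hat x$ be any randomized rule. Compare the joint law of $\theta$ and the data with the law under which the data are drawn from $q$ independently of $\theta$. The inequality $\mathrm E_PZ\le\mathrm{KL}(P\|Q)+\log\mathrm E_Qe^Z$ gives
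$$t\,\mathrm E\langle\hat x,p_\theta-q\rangle\le N\kappa+t\delta/4\le t\delta/2.$$
The expected gap is therefore at least $h\delta/4$.

It remains to pass to laws satisfying A.1. For each node $k$, let $V_k$ be the vector of the sources of its ancestors. Write the source form as $f_k(V_k)$, with $f_k=1$ at hidden nodes. Let $T_k$ be independent and uniform on $[L]$. Draw, once and for all, independent numbers $\sigma_k(u,l)$ uniform on $[0,\varepsilon]$, one for each possible value $(u,l)$ of $(V_k,T_k)$. Put
$$\zeta_k=f_k(V_k)-\sigma_k(V_k,T_k).$$
For almost every $\sigma$, the value $\zeta_k$ determines $V_k$. Thus $\zeta_k$ is a function of $\zeta_{\mathrm{pa}(k)}$ and of the independent noise $(U_k,T_k)$, and A.1 holds. For small $\varepsilon$ we have $0<\zeta_k\le f_k(V_k)$, so A.2 holds too.

With probability at least $1-sN^2/L$, no observed node repeats a value of $T_k$ in the sample. Given such values, and averaging over $\sigma$, the observed perturbations are independent uniform variables, independent of $\theta$ and of the sources. So, outside an event of probability $sN^2/L$, the data can be simulated from a sample of $p_\theta$.

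The perturbation changes any gap by at most $2s\varepsilon$, and gaps are bounded. Let $L\to\infty$ and then $\varepsilon\to0$. The last assertion follows from Lemma 2.1. □

## 3. MAIN RESULTS

### 3.1. Convergence rate

**Theorem 3.1.** Let $\alpha>1$, $D=D(G)$ and $N\ge2$. There are constants $c,C>0$, depending only on $s$ and $\alpha$, with the following properties.

1. Let all nodes be observed, or let $D\ne3$. With $\beta=\min\{\frac12,\frac1D,1-\frac1\alpha\}$,
$$cN^{-\beta}\le\mathcal R_N(G,\alpha)\le CN^{-\beta}(\log N)^{s+2D+2}.$$
2. Let $\Gamma$ be connected, $s>D\ge5$ and $\alpha>D/(D-1)$. Then
$$c\Big(\frac{\log N}N\Big)^{1/D}\le\mathcal R_N(G,\alpha)\le C\Big(\frac{\log N}N\Big)^{1/D}.$$

For every $N$, each lower bound also holds for the worst-case expected optimality gap of any decision rule in one known admissible problem.

*Proof of the upper bounds.* We may assume $N\ge s$. We may also replace $\alpha$ by $\min\{\alpha,2\}$.

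*Reduction.* Different components of $\Gamma$ are independent, and $W$ is subadditive over products. It suffices to treat one component. We call its vertex set $[s]$ and keep the original value of $D$.

If $s>D$, then $D\ge4$. Indeed, a connected graph with $s>D$ has $D\ge3$ and $s\ge4$. If all nodes are observed, the undirected skeleton of this part of $G$ is connected, so it contains a star or a path on four vertices. A star gives $D\ge4$. In a path $a,b,c,d$ we may assume $b\to c$, and then $B(c)\supset\{a,b,c,d\}$.

*Boxes.* Fix a mesh $h$. Divide the nonzero lattice values of component $k$ into rings, indexed by the powers of two $R_k$ with $\max\{1,h\}\le R_k\le2^J$. The ring is $\{R_k\le|z|<2R_k\}$, except that for $R_k=1$ it is $\{0<|z|<2\}$. It has at most $n_k=4R_k/h$ points and probability at most $\lambda_k=R_k^{-\alpha}$.

A *box* consists of a nonempty set $K\subset[s]$ and one ring for each $k\in K$. It imposes no condition on the other components. Expand the point mass at a lattice point $z$ as
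$$\bigotimes_{k=1}^s\big[\delta_0+\mathbf 1\{z_k\ne0\}(\delta_{z_k}-\delta_0)\big]$$
and take expectations. This expresses $P_h$ through the marginal cell probabilities in the boxes. If these are estimated with expected $\ell_1$ error $\mathcal E$ in each box, then $P_h$ is estimated with expected error at most $2^s\sum\mathcal E$. By Lemma 2.2, it remains to bound the sum of $h\mathcal E$ over all meshes and boxes.

For a box, let $R$ be the largest of the numbers $R_k$, $k\in K$, and of the products $R_kR_l$ over distinct nonadjacent $k,l\in K$. Nonadjacent components are independent, so the box has probability at most $R^{-\alpha}$. Put
$$n=R/h\ge1,\qquad r=n^DR^\alpha\log N/N.$$

If $s\le D$, the box has at most $(4n)^D$ cells. The empirical frequencies give
$$\mathcal E\le CR^{-\alpha}\min\{1,r^{1/2}\}.\tag{3.1}$$

Let $s>D$. We claim that, for every $i\in K$,
$$R_i^{-\alpha}\prod_{k\in B(i)\cap K}\frac{R_k}h\le R^{-\alpha}n^D.\tag{3.2}$$
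If $|B(i)\cap K|\le D-1$, the left side is at most
$$R_i^{1-\alpha}h^{-1}n^{D-2}\le h^{-\alpha}n^{D-2}=R^{-\alpha}n^{D-2+\alpha},$$
and (3.2) follows from $\alpha\le2$.

Otherwise $B(i)\subset K$ and $|B(i)|=D<s$. By connectedness, some $k\in B(i)\setminus\{i\}$ has a neighbour outside $B(i)$. Since $|B(k)|\le D$, some $l\in B(i)\setminus\{i\}$ lies outside $B(k)$. Thus $R_kR_l\le R$, and the left side of (3.2) is at most $R^{D-2}h^{-D}=R^{-2}n^D$. This proves (3.2).

For $k\in K$, let $Y_k$ be the number of the rounded value within its ring, and let $Y_k=0$ outside the ring. By (3.2), Corollary 2.5 applies with $\Lambda=4^DR^{-\alpha}n^D\ge\lambda_i\ge(2N)^{-2}$. Here $\eta$ is of order $R^{-\alpha/2}r^{1/4}$, so
$$\mathcal E\le CR^{-\alpha}\min\{1,\ r^{1/4}\log^{2D}(e+R/r)\}.\tag{3.3}$$

*Summation for assertion 1.* We have $\beta\le1/2$, and $\beta\le1/4$ whenever (3.3) is used. Since $h=R/n$, both (3.1) and (3.3) give
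$$h\mathcal E\le C(\log N)^{2D}R^{1-\alpha+\alpha\beta}n^{D\beta-1}\Big(\frac{\log N}N\Big)^\beta.$$
The exponents of $R$ and $n$ are nonpositive. There are $O((\log N)^{s+1})$ pairs of a mesh and a box, which gives the bound.

*Summation for assertion 2.* Fix $\vartheta\in(1/D,1/4)$. By (3.3),
$$\mathcal E\le CR^{-\alpha}\log^{2D}(2R)\min\{1,r\}^\vartheta.$$
A pair $(R,n)$ of powers of two determines $h$ and corresponds to at most $(2+\log_2R)^s$ boxes. Since $D\vartheta>1$,
$$\sum_{n=1,2,4,\dots}n^{-1}\min\{1,r\}^\vartheta\le C(R^\alpha\log N/N)^{1/D}.$$
The total is therefore at most
$$C\Big(\frac{\log N}N\Big)^{1/D}\sum_{R=1,2,4,\dots}R^{1-\alpha+\alpha/D}\log^{s+2D}(2R).$$
The series converges because $\alpha>D/(D-1)$. □

*Proof of the lower bounds.* We apply Lemma 2.6 three times. Two adjacent vertices of $\Gamma$ can share a random variable, by including it in the source of a common ancestor. Components not mentioned equal 1.

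*(a) The bounds $N^{-1/2}$ and $N^{-(1-1/\alpha)}$.* Let $\theta=\pm1$. One component equals $R$ with probability $\pi(1+\theta\epsilon)$, and equals $1/2$ otherwise. Use either
$$(R,\pi,\epsilon)=\big(1,\tfrac12,(8N)^{-1/2}\big)\qquad\text{or}\qquad(R,\pi,\epsilon)=\big((8N)^{1/\alpha},\tfrac1{16N},1\big).$$
Both choices satisfy A.2. Let $q$ correspond to $\theta=0$. Take $\delta=2\pi\epsilon$, $t=1/(2\delta)$ and $\kappa=2\pi\epsilon^2=1/(8N)$, which bounds the $\chi^2$ divergence. The left side of condition 2 is at most $t^2\delta^2/2=t\delta/4$. With $h=R/2$ we obtain the two bounds.

*(b) The bound $N^{-1/D}$.* Choose $i$ with $|B(i)|=D$. For $j\in B(i)$, let $u_j$ be independent, uniform on $[n]$, and known to $j$ and $i$. Let $\theta:[n]^D\to\{-1,1\}$ be a uniformly random function. Vertex $j\ne i$ reports $u_j$, and vertex $i$ reports $(u_i,\theta(u))$. Encode each report as a multiple of $h=1/(2n)$ in $(0,1]$.

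Let $q$ be uniform on all combinations of reports. Each $p_\theta$ is uniform on half of them, so $\kappa=\log2$ and $\delta=1$. Moreover,
$$\langle x,p_\theta-q\rangle=n^{-D}\sum_u\theta(u)b_u,\qquad|b_u|\le1,$$
where the $b_u$ depend only on $x$. Condition 2 holds with $t=n^D/2$. Take $n=\lceil(6N)^{1/D}\rceil$.

*(c) The bound $(\log N/N)^{1/D}$.* Now some $k\in B(i)\setminus\{i\}$ has a neighbour $l\notin B(i)$. Let $n=2^m$, and identify $[n]$ with $\mathbb F_2^m$. Take independent uniform elements of $[n]$ as follows:

- $u_j$, shared by $j$ and $i$, for each $j\in B(i)\setminus\{i\}$;
- $a$, shared by $i$ and $k$;
- $d$, shared by $k$ and $l$.

The parameter $\theta$ consists of independent uniform permutations $\theta_u$ of $[n]$, one for each $u\in[n]^{D-1}$. Each $j\in B(i)\setminus\{i\}$ reports $u_j$, and $k$ also reports the sign $(-1)^{a\cdot d}$. Vertex $l$ reports $d$, and vertex $i$ reports $y=\theta_u^{-1}(a)$.

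Thus $(u,y,d)$ is uniform, and the reported sign is $(-1)^{\theta_u(y)\cdot d}$. With $q$ uniform we again have $h=1/(2n)$, $\kappa=\log2$ and $\delta=1$.

Fix $x$, and let $b_{u,y}(d)\in[-1,1]$ be half the difference between its values at the two signs. Then
$$\langle x,p_\theta-q\rangle=n^{-D}\sum_{u,y}\hat b_{u,y}(\theta_u(y)),\qquad\hat b_{u,y}(a)=\frac1n\sum_db_{u,y}(d)(-1)^{a\cdot d}.$$
By Parseval's identity, $\sum_a\hat b_{u,y}(a)^2\le1$. So at most 64 coefficients exceed $1/8$, and none exceeds 1. For uniform $a$ this gives
$$\mathrm E\,n^{\hat b_{u,y}(a)}\le n^{1/8}+64.$$
A uniform permutation has density at most $n^n/n!\le e^n$ with respect to a uniform function. Hence, for $t=n^D\log n$,
$$\log\mathrm E_\theta e^{t\langle x,p_\theta-q\rangle}\le n^D\big[1+\log(n^{1/8}+64)\big]\le t/4,$$
once $n$ exceeds an absolute constant. Take the least such power of two with $n^D\log n\ge3N$. Then $n\le C_D(N/\log N)^{1/D}$, and Lemma 2.6 completes the proof. □

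**Remark.** The laws used for the lower bounds live on $[0,1]^s$, except for one freely chosen component in the heavy-tailed case of (a). Hence Theorem 3.1 also holds for different tail indices $\alpha_i$, as considered in [10], with $\alpha=\min_i\alpha_i$. It holds for laws on $[0,1]^s$ with $1/\alpha$ read as zero.

This settles the case left open in [4].

**Corollary 3.2.** Let all $s\ge3$ nodes be observed. The minimax Wasserstein rate for Bayesian networks on $[0,1]^s$ with graph $G$ is $N^{-1/s}$ if and only if some node shares an ancestor with every node. Otherwise it is faster by a power of $N$.

*Proof.* If $D=s$, combine the lower bound with the rate of the empirical distribution [7]. If $D<s$, then $\min\{1/2,1/D\}>1/s$. □

### 3.2. Unknown graph and growing dimension

The proof of Theorem 3.1 gives constants that grow quickly with $s$. A stronger tail condition makes them polynomial.

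**Theorem 3.3.** Let $D\ge5$ be an integer. There is an estimate $\hat F$, depending only on $D$ and the data, such that for every $\alpha>D/(D-2)$, every graph $G$ with $D(G)\le D$ and every $F\in\mathcal F(G,\alpha)$,
$$\mathrm E\,W(F,\hat F)\le C(D,\alpha)\,s^3\Big(\frac{\log N}N\Big)^{1/D}.$$

*Proof.* If $s>N$, the point mass at zero suffices. Let $s\le N$.

For a mesh $h$, divide the nonzero lattice points into the shells $\{R\le\|z\|_\infty<2R\}$, where $R=nh\le2^J$ and $n=1,2,4,\dots$. A shell has probability at most $\pi_R=\min\{1,sR^{-\alpha}\}$.

Let $Y_i$ number the lattice values in $(-2R,2R)$, with $Y_i=0$ outside. Apply Corollary 2.5 to the shell with $n_i=4n$, $\lambda_i=1$ and $\Lambda=(4n)^D$. The resulting estimate uses neither $G$ nor $\alpha$. We have
$$\eta=(n/n_0)^{D/4}\ge N^{-1/2},\qquad n_0=\frac14\Big(\frac N{s^{D+1}\log N}\Big)^{1/D}.$$

By the assumptions, we can choose $\vartheta$ and $\rho$ with
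$$\frac4D<\vartheta<\min\Big\{1,\ 2-\frac2\alpha\Big\},\qquad1<\rho<\frac{D\vartheta}4.$$
Take the geometric mean, with weights $1-\vartheta$ and $\vartheta$, of the two bounds in Corollary 2.5 when $n\le n_0$, and the first bound otherwise. The expected error on the shell is then at most $C\pi_R^{1-\vartheta/2}\min\{1,n/n_0\}^\rho$. Summing over powers of two gives
$$\sum_hh\,\mathrm E\|\hat P_h-P_h\|'\le C\sum_RR\,\pi_R^{1-\vartheta/2}\sum_n\frac{\min\{1,n/n_0\}^\rho}n\le\frac{Cs^{1/\alpha}}{n_0}.$$
Here we used $\alpha(1-\vartheta/2)>1$ and $\rho>1$. Lemma 2.2 yields the assertion with the factor $s^{2+1/\alpha+1/D}\le s^3$. □

## 4. APPLICATION TO MOVING AVERAGES AND PORTFOLIO SELECTION

Suppose that returns in $s$ periods form a nonlinear moving average
$$\xi_i=f_i(U_i,\dots,U_{i+m}),\qquad i=1,\dots,s,\tag{4.1}$$
with independent unobserved shocks and unknown measurable functions $f_i$. Such a vector is $m$-dependent, meaning that groups of components more than $m$ periods apart are independent. The converse is known to be false [1]. The next result shows that the two notions have very different statistical costs.

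**Corollary 4.1.** Let $m\ge2$, $s>2m+1$ and $\alpha>1+1/(2m)$. Under A.2, the minimax Wasserstein risk over the vectors (4.1) is of exact order $(\log N/N)^{1/(2m+1)}$. Over $m$-dependent vectors in $[0,1]^s$ it is at least $cN^{-1/s}$.

*Proof.* The vectors (4.1) form the network whose hidden roots are the shocks, since the private noise of $\xi_i$ can be absorbed into $U_i$. Its dependence graph is connected and $D=2m+1$. Theorem 3.1 applies.

For the second assertion, take $u$ uniform on $[n]^s$ and signs $b_1,\dots,b_s$ uniform subject to $\prod b_i=\theta(u)$. Let component $i$ report $(u_i,b_i)$. Any $s-1$ components are independent, so the vector is $m$-dependent. The calculation in (b), with $s$ in place of $D$, and the first part of the proof of Lemma 2.6 give the bound. □

The upper bounds also cover the mean–absolute deviation criterion considered in [10]. Let $H(x,z)$ be the payoff of a portfolio $x$, possibly nonlinear but 1-Lipschitz in $z$. For $K>0$ and every $x$, the criterion
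$$\mathrm E_FH(x,\xi)-K\,\mathrm E_F\big|H(x,\xi)-\mathrm E_FH(x,\xi)\big|$$
changes by at most $(1+2K)W(F,\hat F)$ when $F$ is replaced by $\hat F$. One estimate therefore serves all such payoffs and all feasible sets, including those chosen after the data are seen.

## 5. DISCUSSION

Independence is not the only setting in which the dimension-free rates sought in [10] exist. They persist whenever the components are generated from independent sources and each component shares a source with boundedly many others. The empirical distribution does not attain them. The uniform law on the cube belongs to every class $\mathcal F(G,\alpha)$, and for it the empirical error is at least $cN^{-1/s}$.

The results have the following limits.

- When $D=3$ and $\Gamma$ has a component with more than three vertices, which requires hidden nodes, we do not determine the exponent. The upper bound proof, run with $D=4$, and the lower bounds place it between $\min\{1/4,1-1/\alpha\}$ and $\min\{1/3,1-1/\alpha\}$. This case includes (4.1) with $m=1$ and $s\ge4$.
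- Our estimates search through very large finite sets, and we give no efficient algorithm.
- The lower bounds concern the simultaneous error over all admissible problems, and the optimality gap in a problem whose size grows with $N$. A particular problem with few decision variables may allow a faster rate.
- Feasible sets that depend on $F$, such as those defined by probabilistic constraints, are not treated.
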